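# Feasible Ring Sizes of Presburger Tasks for Oblivious Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sets of ring sizes on which a fixed number of anonymous, oblivious and disoriented robots can solve a task. A task is given by two Presburger formulae describing bad and goal configurations. From any configuration that is not bad, the robots must avoid the bad ones and stop in a goal. The protocol may depend arbitrarily on the ring size. We determine which sets of sizes arise, up to finitely many elements and with the number of robots depending on the set. For asynchronous robots they are exactly the spectra of first-order sentences, that is, the sets in NP when the size is written in unary. This holds even for tasks that forbid collisions and that semi-synchronous robots solve on every large ring. For synchronous and for semi-synchronous robots, with towers permitted, they are the sets in P. For uniquely-sequentializable protocols they are the sets in NL. When towers and symmetric configurations are forbidden, the semi-synchronous and asynchronous modes both give L. We also construct a task that is solvable in these two modes on every large ring, although no single Presburger protocol solves it there on all large rings.

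## 1 Introduction

We consider the robots of Suzuki and Yamashita [18], placed on the nodes of a ring. They are identical, keep no memory between two activations, and do not agree on a direction. An activated robot looks at the configuration, computes, and then either stays or moves to a neighboring node. Several robots on one node form a *tower*. We assume that robots can count the members of a tower.

Three execution modes are in common use. In FSYNC all robots act at every round. In SSYNC a scheduler chooses the robots that act. In ASYNC it may also delay a robot between its look and its move, so that the move is based on an outdated snapshot.

Feasibility results in this area usually come with a simple arithmetic condition on the ring size $n$. For instance, an odd number $k$ of robots can gather from a tower-free configuration exactly when it is not periodic [13]. They can therefore gather from all tower-free configurations when $k$ and $n$ are coprime.

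Sangnier, Sznajder, Potop-Butucaru and Tixeuil [17] proposed to write protocols and objectives in Presburger arithmetic. With a language for tasks at hand, one can ask about all feasibility results at once. *Which sets of integers are the sets of ring sizes on which some task is solvable, and how does the answer depend on the execution mode?*

### 1.1 Related work

The paper [17] verifies a given protocol for all ring sizes. It shows that reachability and asynchronous safety are undecidable, and that safety is decidable in FSYNC and SSYNC. Safety is also decidable in ASYNC for *uniquely-sequentializable* protocols, which never ask two robots to move in the same configuration. We take from [17] the model, this class of protocols, and the idea of storing numbers in distances between robots. Our lower bounds must hold against every protocol, so the computation has to be enforced by the task alone.

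For a ring of given size, Millet et al. [15] express synchronous gathering as a reachability game, and indicate how to treat SSYNC. Amoussou-Guenou et al. [1] prove that the existence of a memoryless winning strategy in a partial information game is NP-complete, and use such games to synthesize robot protocols. Our P and NP upper bounds follow these two works. Hardness for general games does not by itself apply to a fixed task on a ring, where robots see the whole configuration and only pending moves are hidden. Flocchini et al. [6] study which finite functions synchronous robots can compute on graphs.

Our constructions exploit two known phenomena. The scheduler can split a tower that lies on an axis of symmetry [6, 15]. Also, when one of two symmetric robots has moved, the other may or may not hold a pending move [12]. We use the second phenomenon in a reduction that resembles the one for paths avoiding forbidden pairs [7].

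The *spectrum* of a first-order sentence is the set of cardinalities of its finite models. Jones and Selman [10] showed that spectra are exactly the sets of positive integers in $\mathrm{NE}=\mathrm{NTIME}(2^{O(|n|)})$, where $|n|$ is the binary length of $n$. Asser's problem asks whether spectra are closed under complement; see the survey [5].

### 1.2 Contributions

We answer the question for tasks given by Presburger sets of bad and goal configurations. The protocol may be chosen separately for each $n$. Up to finitely many sizes, and over all numbers of robots, the sets of feasible sizes are exactly those in the following table.

| Setting | $n$ in unary | $n$ in binary |
|---|---|---|
| ASYNC | NP | NE (first-order spectra) |
| SSYNC or FSYNC | P | E |
| uniquely-sequentializable protocols | NL | context-sensitive |
| SSYNC or ASYNC, no tower and no symmetry allowed | L | deterministic linear space |

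Only the construction for the second line uses towers. The task built for the first line is solvable in SSYNC on every large ring, so all of its difficulty comes from pending moves.

It follows that ASYNC and SSYNC give the same family of sets if and only if $\mathrm{E}=\mathrm{NE}$. It also follows that the ASYNC family is closed under complement if and only if Asser's problem has a positive answer.

Finally, we show unconditionally that Presburger protocols do not suffice for Presburger tasks. There is a task, solvable on every large ring, for which the compute phase of every SSYNC or ASYNC solution is PSPACE-hard.

## 2 Model of Robots and Tasks on a Ring

### 2.1 Formal model

**Presburger arithmetic.** A quantifier-free Presburger (QFP) formula is a Boolean combination of linear inequalities and congruences. By quantifier elimination, every relation that is first-order definable in $(\mathbb N,+)$ is given by a QFP formula. A family of relations $(R_n)$ is *definable* if $\{(n,\bar x)\mid \bar x\in R_n\}$ is such a relation.

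**Configurations and views.** A configuration of $k$ robots on a ring of size $n\ge k$ is an element of $\mathbb Z_n^k$. Two configurations are *isomorphic* if they differ by a rotation or reflection of the ring and a renaming of the robots. A *symmetry* of a configuration is a rotation or reflection that preserves the number of robots on each node. A configuration is *symmetric* if it has a symmetry other than the identity.

Fix a robot and a direction. Let $\delta_1\le\dots\le\delta_k=n$ be the distances in this direction from the robot to all $k$ robots, where robots on its own node are at distance $n$. The corresponding *view* is $\langle\delta_1,\delta_2-\delta_1,\dots,\delta_k-\delta_{k-1}\rangle$. Each robot has two views, each the *reverse* of the other. It is *disoriented* if they are equal.

A *class* is a maximal set of robots with the same unordered pair of views. Equivalently, two robots are in the same class if some symmetry, possibly the identity, maps the node of one to the node of the other.

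**Protocols.** A protocol for size $n$ is a set $\phi$ of views that never contains both a view and a different reverse of it. A robot is *active* if one of its views is in $\phi$, and it then moves in that direction. For a disoriented active robot, the scheduler picks the direction. A protocol is *uniquely-sequentializable* if every configuration has at most one active robot. For fixed $n$ these are the protocols of [17], since finite sets of views are QFP-definable.

A view determines the configuration up to isomorphism. Designing a protocol therefore amounts to choosing a *decision* for each isomorphism type. A decision consists of a set of active classes and a direction for one member of each. The other members move accordingly, by symmetry.

### 2.2 The three semantics

In an SSYNC step (mode $\mathrm{ss}$), the scheduler selects a set of robots, and the active ones among them move simultaneously. In an FSYNC step (mode $\mathrm{fs}$) it selects all robots.

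In ASYNC (mode $\mathrm{as}$), one robot is scheduled at a time, and each robot alternates between two actions. It first looks and records its view. It later performs the move, possibly null, that the protocol prescribes for the recorded view. Initially all robots are about to look.

Runs are infinite. A run is *fair* if it schedules every robot infinitely often.

### 2.3 Problems under study

**Definition 1 (Task).** A task $T$ consists of a number $k$ and two QFP formulae $\mathtt{Bad}$ and $\mathtt{Goal}$ in $k$ variables. A configuration is *allowed* if none of its views satisfies $\mathtt{Bad}$. It is a *goal* if it is allowed and one of its views satisfies $\mathtt{Goal}$. The task is *exclusive* if allowed configurations have no tower. It is *rigid* if, in addition, they are not symmetric.

In [17] these formulae speak about absolute positions. We use views, so that tasks are invariant under isomorphism.

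**Definition 2 (Solution).** A protocol solves $T$ on size $n$ in mode $m$ if every fair run from an allowed configuration visits only allowed configurations and eventually stays forever in one goal configuration.

The first requirement is the safety property of [17]. The second is the termination requirement familiar from gathering.

Let $\mathrm{Spec}_m(T)$ be the set of sizes on which some protocol solves $T$ in mode $m$. Let $\mathrm{Spec}_{\mathrm{us}}(T)$ be the set of sizes on which some uniquely-sequentializable protocol solves it in ASYNC. A fair SSYNC run can be imitated by a fair ASYNC run, and an FSYNC run is a fair SSYNC run. Hence
$$\mathrm{Spec}_{\mathrm{us}}(T)\subseteq\mathrm{Spec}_{\mathrm{as}}(T)\subseteq\mathrm{Spec}_{\mathrm{ss}}(T)\subseteq\mathrm{Spec}_{\mathrm{fs}}(T).$$

We write $S\approx S'$ if two sets differ in finitely many elements. Unless stated otherwise, a set $S\subseteq\mathbb N$ is said to be in a complexity class when $\{1^n\mid n\in S\}$ is.

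**Theorem 1.** *Let $S\subseteq \mathbb N$.*

1. *$S\approx\mathrm{Spec}_{\mathrm{as}}(T)$ for some task $T$ if and only if $S\in\mathrm{NP}$. The task can be chosen exclusive and solvable in SSYNC on all large rings.*
2. *For each $m\in\{\mathrm{fs},\mathrm{ss}\}$, $S\approx\mathrm{Spec}_{m}(T)$ for some task $T$ if and only if $S\in\mathrm P$.*
3. *$S\approx\mathrm{Spec}_{\mathrm{us}}(T)$ for some task $T$ if and only if $S\in\mathrm{NL}$. The task can be chosen exclusive.*
4. *For a rigid task, the sets $\mathrm{Spec}_{\mathrm{us}}$, $\mathrm{Spec}_{\mathrm{as}}$ and $\mathrm{Spec}_{\mathrm{ss}}$ coincide. Moreover, $S\approx\mathrm{Spec}_{\mathrm{as}}(T)$ for some rigid task $T$ if and only if $S\in\mathrm L$.*

## 3 Upper bounds

Fix a task and a size $n$. For $m\in\{\mathrm{fs},\mathrm{ss}\}$, let $W_m$ be the least set that contains the goals and contains an allowed configuration $c$ whenever the following holds.

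- For $m=\mathrm{fs}$: some decision at $c$ has all its FSYNC successors in $W_m$.
- For $m=\mathrm{ss}$: some decision at $c$ activates exactly one class, and every SSYNC step in which at least one robot moves leads into $W_m$.

**Lemma 1.** *We have $n\in\mathrm{Spec}_m(T)$ if and only if $W_m$ contains all allowed configurations.*

*Proof.* Suppose that it does. Rank configurations by the stage at which they enter $W_m$. The rank is invariant under isomorphism. Choose a witnessing decision for each allowed type that is not a goal, and activate nobody elsewhere. Every step that moves a robot decreases the rank. By fairness such steps occur until a goal is reached.

Conversely, fix a protocol and an allowed configuration $c\notin W_m$. In FSYNC, some successor of $c$ lies outside $W_m$.

In SSYNC, we claim that for every robot $i$ some step scheduling $i$ leads outside $W_m$. If $i$ is not active, schedule it alone. Otherwise, restrict the decision at $c$ to the class of $i$. Some step moving a nonempty part of this class leads outside $W_m$. After applying a symmetry of $c$ and renaming the robots, this part contains $i$.

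Repeating these steps, with the robots taken in turn, gives a fair run that either leaves the allowed configurations or never visits a goal. ∎

A *single move* is a move of one robot between two allowed configurations. It is *solo* if this robot is alone in its class before the move. The next lemma slightly extends the argument used in [17] for uniquely-sequentializable protocols.

**Lemma 2.** *Suppose that allowed configurations have ranks in $\mathbb N$, and that a protocol satisfies the following in every allowed configuration.*

1. *Some robot is active if and only if the configuration is not a goal.*
2. *If one active robot moves alone, the result is allowed and has smaller rank.*
3. *After such a move, every other robot that was active is still active, with the same possible moves.*

*Then the protocol solves the task in ASYNC.*

*Proof.* By induction along a run, using 2 and 3, the current configuration is allowed and every pending non-null move is one that the protocol prescribes in it. So each non-null move decreases the rank, and the configuration is eventually constant. By fairness no robot is active in the final configuration, which is a goal by 1. ∎

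**Lemma 3.** *We have $n\in\mathrm{Spec}_{\mathrm{us}}(T)$ if and only if from every allowed configuration some sequence of solo moves leads to a goal.*

*Proof.* A robot that is the only active one is alone in its class. So an FSYNC run of a uniquely-sequentializable solution provides the sequence.

Conversely, rank configurations by their distance to a goal under solo moves. For each allowed type that is not a goal, activate one robot whose solo move decreases the rank. Activate nobody elsewhere. If the chosen robot is disoriented, its two moves have isomorphic results. Lemma 2 applies. ∎

**Proposition 1.** *The "only if" directions of Theorem 1 hold, and so does the first sentence of item 4.*

*Proof.* There are $n^k$ configurations. One can test in space $O(\log n)$ whether a configuration is allowed, whether it is a goal, and what its classes are. Lemma 1 gives membership in P, since a configuration has boundedly many decisions. Lemma 3 gives membership in NL, by testing the allowed configurations one after the other.

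For a rigid task every single move is solo and can be undone by a solo move. Hence $W_{\mathrm{ss}}$ is the set of configurations connected to a goal, and $\mathrm{Spec}_{\mathrm{ss}}=\mathrm{Spec}_{\mathrm{us}}$. Undirected connectivity is in L by Reingold's theorem [16].

For ASYNC, guess the protocol, which is a subset of at most $(n+1)^k$ views. Build its graph of asynchronous states, which has polynomial size. The protocol fails exactly when, from an allowed initial state, one can reach either of the following:

- a configuration that is not allowed;
- a closed walk that schedules every robot and contains a non-null move or a configuration that is not a goal.

Both are tested in polynomial time using strongly connected components. ∎

## 4 Lower bounds

Throughout this section $n$ is large. On the finitely many small rings we declare every configuration bad.

We use a classical fact. A language is in L, NL or P if and only if it is accepted by a two-way multihead finite automaton that is, respectively, deterministic, nondeterministic or alternating [2, 8, 11]. On input $1^n$, a configuration of such an automaton is a tuple over $[0,n+1]$ of fixed length, and the transition relation is definable.

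### 4.1 Storing tuples on the ring

Fix a number $J$ and put
$$K=20(J+1),\qquad N=3\lfloor (n+1)/K\rfloor,\qquad \ell=N+5,\qquad A=(J+1)\ell .$$
For large $n$ we have $2A+2<n/2$ and $N\ge 3K$. A *standard* configuration consists of:

- two *anchors*, at $A$ and $-A$;
- $J$ *pairs*, where pair $j$ has a right robot at $j\ell+x_j$ and a left robot at $-(j\ell+\bar x_j)$, with *offsets* $x_j,\bar x_j\in[0,N]$;
- a fixed number, one or two, of *center* robots in $\{-1,0,1\}$.

The set of positions that this description permits to a robot is its *zone*. Distinct zones are at distance at least 5. The *mirror* is the reflection $x\mapsto -x$. A pair is *balanced* if its two offsets are equal.

Two pairs *store* a number $x\in[0,n+1]$ if they are balanced, with offsets $3\lfloor x/K\rfloor$ and $3(x\bmod K)$. In this way a *block* of $2d$ pairs can store any tuple of $[0,n+1]^d$.

Each task below is given by a definable set $\mathcal A$ of standard configurations that is closed under the mirror, together with a definable subset of goals. The allowed configurations and the goals of the task are their isomorphic copies. The views of these copies form definable sets, so we do obtain QFP formulae $\mathtt{Bad}$ and $\mathtt{Goal}$.

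**Lemma 4.** *Let $c\in\mathcal A$, and let $c'$ be an allowed configuration obtained from $c$ by moving each robot by at most one node.*

1. *The mirror is the only possible nontrivial symmetry of $c$.*
2. *Both anchors have moved by the same amount $\varepsilon$. Rotating $c'$ by $-\varepsilon$ gives a member of $\mathcal A$ in which each robot is in its former zone, at most 2 nodes from its former position. We have $\varepsilon=0$ if some anchor stays, and also if $c$ is symmetric and $c'$ is an FSYNC successor of $c$.*
3. *If a block stores a tuple in both configurations, it is the same tuple.*

*Proof.* In both $c$ and $c'$, the anchors delimit the only empty arc longer than $n/2$. A symmetry of $c$ preserves this arc, which gives 1.

Since $c'$ is allowed, its anchors are at distance $2A$, so they have moved by the same amount. After the rotation they are at $\pm A$. An isomorphism onto a member of $\mathcal A$ must then be the identity or the mirror, so the rotated configuration is in $\mathcal A$. A displacement of at most 2 cannot take a robot to another zone. In an FSYNC step from a symmetric configuration the anchors make opposite moves, so $\varepsilon=0$. This proves 2.

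Finally, the codes of distinct tuples differ by at least 3 in some offset. ∎

From now on we perform this rotation silently.

### 4.2 Rooms and doors

We take one center robot $z$, three control pairs $p,g,h$ with offsets in $\{0,1\}$, and four blocks $X_1,\dots,X_4$. The letter $p$ denotes the right robot of its pair and $\bar p$ the left one, and similarly for $g$ and $h$.

A *control state* is written as the set of control robots that have offset 1, together with $z$ if the center robot is at $+1$. We use the eight states of the table and their mirror images. The last column lists, up to the mirror, the states among these that are one move away.

| State | Displaced robots | Neighbors |
|---|---|---|
| $P_1$ | $\{z\}$ | $s,b$ |
| $P_2$ | $\{p,\bar p,z\}$ | $t,b$ |
| $P_3$ | $\{p,g\}$ | $a$ |
| $P_4$ | $\{p,h\}$ | $a$ |
| $s$ | $\emptyset$ | $P_1,a$ |
| $t$ | $\{p,\bar p\}$ | $P_2,a$ |
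| $a$ | $\{p\}$ | $s,t,b,P_3,P_4$ |
| $b$ | $\{p,z\}$ | $a,P_1,P_2$ |

We call $P_i$ *port* $i$. A *network* consists of a definable vertex set $V\subseteq[0,n+1]^d$, a definable target vertex, and definable sets of *doors*. Each door has a tuple in $V^4$ and an *interior*, as follows.

| Door | Tuple | Interior |
|---|---|---|
| hub of $v$ (present for every $v$) | $(v,v,v,v)$ | $\{a,b\}$ |
| wire between $u\neq v$ | $(u,v,u,v)$ | $\{a\}$ |
| diode $u\to v$, with $u\ne v$ | $(v,v,u,u)$ | $\{s,a\}$ |
| switch | four distinct vertices | $\{s,a,t\}$ |

Doors of different kinds have different tuples. The *task of the network* allows the following standard configurations and their mirror images.

- *Room $(i,v)$:* the control state is $P_i$, the block $X_i$ stores $v$, and the other blocks have arbitrary offsets.
- *Door $(v_1,\dots,v_4)$:* the control state is in the interior of the door, and each $X_i$ stores $v_i$.

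The goals are the configurations in the rooms of the target. The *place* of a vertex consists of its four rooms and its hub.

This task is exclusive, and an allowed configuration is symmetric exactly when its control state is $s$ or $t$. Moving one robot of a block that stores a tuple unbalances that block. So, by Lemma 4, there are only two kinds of single moves:

- a robot of one of the three unconstrained blocks moves inside a room;
- the blocks store the tuple of a door, and the control state changes as in the first table, between the ports and the interior of this door.

All single moves are solo, except those from $s$ or $t$ to $a$.

The offsets of the unconstrained blocks of a room range over a box. Hence each place is strongly connected by solo moves, up to isomorphism. From any configuration inside a door, one solo move leads to a room. Solo moves cross a wire in both directions along $P_3,a,P_4$. They cross a diode forwards along $P_3,a,s,P_1$.

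For a protocol $\phi$, let $G_\phi$ be the directed graph on the isomorphism types of allowed configurations whose arcs are the single moves that $\phi$ prescribes to active robots.

**Lemma 5.** *Suppose that $\phi$ solves the task of a network in SSYNC.*

1. *In $G_\phi$, a goal is reachable from every configuration.*
2. *No path of $G_\phi$ crosses a diode backwards.*
3. *Suppose that $\phi$ also solves the task in ASYNC. Then in no switch does $G_\phi$ contain both an arc from $\{s,t\}$ to $a$ and an arc from $a$ to $\{P_3,P_4\}$.*

*Proof.* For 1, take a fair run that schedules one robot at a time.

For 2, a backward crossing uses the arc $s\to a$. In $s$ the robots $p$ and $\bar p$ are in the same class, so both are active. Scheduling both gives the control state $t$, which is not allowed in a diode.

For 3, suppose that $G_\phi$ contains $s\to a$ and $a\to P_3$. Start in $s$ and let $p$ and $\bar p$ look. Let $p$ move, which gives $a$. Let $g$ look and move, which gives $P_3$. Now let $\bar p$ perform its pending move. The control state is $\{p,\bar p,g\}$, which is not allowed.

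If the first arc is $t\to a$, start in $t$, and let $\bar p$ move first and $p$ last. This ends in $\{g\}$, which is not allowed either. The argument for $P_4$ is the same, with $h$ in place of $g$. ∎

### 4.3 Uniquely-sequentializable protocols and rigid tasks

Consider a network without switches. If the target is reachable from every vertex along wires and diodes, then $n\in\mathrm{Spec}_{\mathrm{us}}$ by Lemma 3. Otherwise $n\notin\mathrm{Spec}_{\mathrm{ss}}$ by Lemma 5. If the network has no diodes either, its task is rigid.

**Proposition 2.** *The "if" directions of items 3 and 4 of Theorem 1 hold.*

*Proof.* Let $S\in\mathrm{NL}$. Take as vertices the configurations of a nondeterministic multihead automaton for $S$, together with a new target. Put a diode along each transition between distinct configurations, and from each accepting configuration to the target. Add a *reset* diode from every other vertex to the initial configuration $v_0$. A shortest path from $v_0$ to the target uses no reset. So every vertex reaches the target if and only if $n\in S$.

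Let $S\in\mathrm L$. Take a deterministic automaton for $S$, and add a clock that can count up to its number of configurations. The vertices are the clocked configurations and two constant tuples $\mathit{acc}$ and $\mathit{rej}$. Wire each clocked configuration as follows:

- to $\mathit{acc}$ if it is accepting;
- otherwise to its successor, if there is one and the clock is not exhausted;
- otherwise to $\mathit{rej}$.

The wires form two trees, rooted at $\mathit{acc}$ and $\mathit{rej}$. The initial vertex $v_0$ is in the tree of $\mathit{acc}$ if and only if $n\in S$. Take $v_0$ as the target and add a wire between $v_0$ and $\mathit{rej}$. The network is connected if and only if $n\in S$. ∎

### 4.4 Asynchronous mode

**Proposition 3.** *For every $S\in\mathrm{NP}$ there is an exclusive task $T$ such that $\mathrm{Spec}_{\mathrm{as}}(T)\approx S$ and $\mathrm{Spec}_{\mathrm{ss}}(T)\approx\mathbb N$.*

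*Proof.* **The formula.** Apply Cook's construction [4] to a machine for $S$ on input $1^n$. Write times and tape cells with a fixed number of digits in base $n+2$. Each clause of the tableau involves boundedly many variables, whose indices are obtained from the index of the clause by increments and decrements. The initial row also compares a cell number with $n$. All these operations on tuples of digits are definable.

Fill the unused clause indices with tautologies. We obtain a CNF formula $\Phi_n$ with the following properties.

- Its variables and its clauses are both indexed by $[0,M-1]$, where $M=(n+2)^e$ for a constant $e$, and indices are written as tuples of digits.
- Its clauses are nonempty, and the relation "literal $\lambda$ occurs in clause $j$" is definable.
- It is satisfiable if and only if $n\in S$.

**The network.** There are vertices $y_0,\dots,y_{2M}$, and the target is $y_{2M}$. For each literal $\lambda$ of variable $i$, there is a *track*
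$$y_i\to[\lambda,0,1],\qquad [\lambda,j,2]\to[\lambda,j+1,1]\ \ (j<M-1),\qquad [\lambda,M-1,2]\to y_{i+1},$$
where arrows denote diodes. If $\lambda$ does not occur in clause $j$, we join $[\lambda,j,1]$ to $[\lambda,j,2]$ by a diode. If it occurs, we add two vertices, a switch with tuple $([\lambda,j,1],\dots,[\lambda,j,4])$, and the diodes
$$y_{M+j}\to[\lambda,j,3],\qquad [\lambda,j,4]\to y_{M+j+1}.$$
Finally, every vertex other than $y_0$ has a reset diode to $y_0$. With a tag for the kind of vertex, the network is definable. Let $T$ be its task.

**The task is solvable in SSYNC.** A configuration is in $W_{\mathrm{ss}}$ as soon as a solo move leads from it into $W_{\mathrm{ss}}$. In a switch, if room 2 is in $W_{\mathrm{ss}}$, then so is $t$, and then $a$. Activating $p,\bar p$ at $s$ leads to $t$, to $a$, or to the mirror image of $a$. So $s$ and room 1 are in $W_{\mathrm{ss}}$ too.

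Every switch can also be crossed from port 3 to port 4 by solo moves, and clauses are nonempty. Working backwards from $y_{2M}$, we find that the place of $y_0$ is in $W_{\mathrm{ss}}$. By the resets, so is every allowed configuration. Lemma 1 applies.

**If $\Phi_n$ is satisfiable, the task is solvable in ASYNC.** Fix a satisfying assignment. Call a switch *armed* if its literal is false. Let $D$ be the graph of solo moves on isomorphism types, with two changes in each armed switch: we add the arc $s\to a$, and we keep $a\to t$ as the only arc leaving $a$.

A goal is reachable in $D$ from every configuration. First reach a room, and then the place of $y_0$ by a reset. For each variable, follow the track of its false literal, crossing its switches along $P_1,s,a,t,P_2$. For each clause, cross the switch of a true literal along $P_3,a,P_4$. That switch is not armed.

Rank configurations by their distance to a goal in $D$. For each allowed type that is not a goal, choose an arc that decreases the rank, and activate the class of the robot that moves along it. Conditions 1 and 2 of Lemma 2 hold.

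Two robots are active together only when the chosen arc is $s\to a$ in an armed switch. After $p$ has moved, the only available arc is $a\to t$, so $\bar p$ is still active with the same move. The case where $\bar p$ moves first is the mirror image. Hence condition 3 holds, and the protocol solves $T$.

**If the task is solvable in ASYNC, $\Phi_n$ is satisfiable.** Let $\phi$ be a solution. Take a path of $G_\phi$ from the place of $y_0$ to a goal, and list the vertices whose places it visits. Discard everything before the last visit to $y_0$, so that no reset is used.

By Lemma 5, the path crosses diodes forwards and satisfies two further constraints.

- (i) It never crosses a switch from port 1 or 2 to port 3 or 4.
- (ii) It never crosses the same switch both from 1 to 2 and from 3 to 4.

It may cross a switch from port 3 or 4 to port 1 or 2. To show that this does not help, we assign *levels* to the vertices:

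- $y_r$ has level $r$;
- $[\lambda,j,1]$ and $[\lambda,j,2]$ have level $i$, where $i$ is the variable of $\lambda$;
- $[\lambda,j,3]$ has level $M+j$, and $[\lambda,j,4]$ has level $M+j+1$.

By (i), only two kinds of crossing raise the level: the last diode of a track, and a switch crossed from 3 to 4. Both raise it by one. So the path reaches every level from $1$ to $2M$.

For $i<M$, it first reaches level $i+1$ at the end of the track of some literal $\lambda_i$ of variable $i$. Until then it has stayed below level $M$, so it has visited no vertex $[\lambda,j,3]$ or $[\lambda,j,4]$. It has therefore entered this track at its first vertex, and has moved along it only between consecutive vertices. In particular, it has crossed every switch of $\lambda_i$ from 1 to 2. Define an assignment by making all the $\lambda_i$ false.

For $j<M$, the path first reaches level $M+j+1$ by crossing, from 3 to 4, the switch of a literal $\lambda$ of clause $j$. By (ii), $\lambda$ is none of the $\lambda_i$. So $\lambda$ is true, and clause $j$ is satisfied. ∎

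### 4.5 Synchronous and semi-synchronous modes

**Proposition 4.** *For every $S\in\mathrm P$ and each $m\in\{\mathrm{fs},\mathrm{ss}\}$, there is a task $T_m$ such that $\mathrm{Spec}_m(T_m)\approx S$.*

*Proof.* **The game.** Take an alternating multihead automaton for $S$ whose universal states have exactly two successors. Its configurations are our *vertices*, and the accepting ones are *targets*.

A universal branching from $u$ to $v$ and $w$ gives a *rule* $(u,v,w)$. An existential transition from $u$ to $v$ gives the rule $(u,v,v)$. The *winning* vertices form the least set that contains the targets and contains $u$ whenever $v$ and $w$ are winning for some rule $(u,v,w)$. The other vertices are *losing*.

Add a rule $(u,v_0,v_0)$ for every $u$, where $v_0$ is the initial configuration. These rules cannot be applied before $v_0$ is winning. So all vertices are winning if and only if $n\in S$.

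Finally, replace each vertex by three copies indexed by $i\in\mathbb Z_3$, and each rule by the three rules $(u_i,v_{i+1},w_{i+2})$. The three vertices of a rule are now distinct.

**The tasks.** We use two center robots, a control pair $q$ with offsets in $[0,3]$, a block $X$ for a vertex, and a block $Y$ for a rule. Up to the mirror, the center is in one of the states
$$O=\{0,0\},\qquad H=\{0,1\},\qquad B=\{1,1\},\qquad C=\{-1,1\}.$$
For a vertex $x$ and a rule $r=(u,v,w)$, we define the following *regions*, each closed under the mirror.

- $O_x$: the center is $O$, $q=(0,0)$, $X$ stores $x$, and $Y$ is arbitrary.
- $B_r$: the center is $B$ and $Y$ stores $r$. Moreover, either $q=(3,3)$ and $X$ is arbitrary, or $X$ stores $u$ or $v$ and $q$ is arbitrary.
- $C_r$: the same, with center $C$ and with "$u$ or $w$" in place of "$u$ or $v$".

For a center state $E$, write $E(x,r)$ for the configuration with center $E$ in which $q=(0,0)$, $X$ stores $x$ and $Y$ stores $r$.

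The task $T_{\mathrm{ss}}$ allows all regions, and also the configurations $H(x,r)$ with $x\in\{u,v,w\}$. The task $T_{\mathrm{fs}}$ allows only those configurations of the regions in which all pairs are balanced. In both tasks, the goals are the allowed configurations of $O_x$ for targets $x$.

**If all vertices are winning, the task is solvable.** We first show that if one balanced configuration of a region is in $W_m$, then so is every allowed configuration of that region.

The balanced configurations of a region are connected, up to the mirror, by shifting one unconstrained pair by one unit at a time. In FSYNC such a shift is the only successor of a suitable decision.

In SSYNC, let a shift lead from $c$ to $c'\in W_{\mathrm{ss}}$. The two intermediate configurations, in which only one robot of the pair has moved, lie in the region and are not symmetric. A solo move takes each of them to $c'$, so they are in $W_{\mathrm{ss}}$. Then $c\in W_{\mathrm{ss}}$: activate the pair if $c$ is symmetric, and one of its robots otherwise. Finally, an unbalanced configuration is not symmetric, and a solo move inside its region decreases $\sum_j|x_j-\bar x_j|$.

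Now let $r=(u,v,w)$ be a rule such that $O_v$ and $O_w$ are in $W_m$. The remarks on $H$ below concern SSYNC only.

1. From $H(v,r)$ and $H(w,r)$, a solo move leads to $O_v$ and $O_w$ respectively.
2. From $B(v,r)$, sending the center robots to node 0 leads to $O(v,r)$ or $H(v,r)$. Hence $B_r$ is in $W_m$. In the same way, using $C(w,r)$, so is $C_r$.
3. From $H(u,r)$, a solo move leads to $B(u,r)$.
4. From $O(u,r)$, activating the center robots leads to $B(u,r)$, $C(u,r)$ or $H(u,r)$, up to the mirror. Hence $O_u$ is in $W_m$.

By induction every $O_x$ is in $W_m$. Steps 1–3, applied to every rule, then cover all remaining allowed configurations. Lemma 1 applies.

**If some vertex is losing, the task is not solvable.** Let $Z$ be the set of allowed configurations in the following regions:

- $O_x$ with $x$ losing;
- $B_{(u,v,w)}$ with $u$ and $v$ losing;
- $C_{(u,v,w)}$ with $u$ and $w$ losing.

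The set $Z$ is nonempty and contains no goal. Suppose that $\phi$ solves the task, so that every step from $Z$ leads to an allowed configuration. We construct a fair run that stays in $Z$, which is a contradiction. In either mode, a step that keeps the center state, up to the mirror, also keeps the region, by Lemma 4(3).

*SSYNC.* We serve the robots in turn. A robot outside the center is scheduled alone, which keeps the region. The two center robots are scheduled together, and we may assume that one of them is active.

- In $B_r$ they share a node and are not disoriented, so they move together. The result must have center $O$, so $q=(0,0)$. Hence $X$ stores $u$ or $v$, and the result is in $Z$.
- In $C_r$, the move of one active center robot alone must be allowed, and it gives center $H$. So $q=(0,0)$, both blocks store tuples, and the current configuration is symmetric. Both robots therefore move to node 0. The result is in $O_u$ or $O_w$, hence in $Z$.
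- In $O_x$, they can move together and produce center $B$. So $Y$ stores a rule $r=(u,v,w)$, and the current configuration is symmetric. The center robots are then disoriented, and the scheduler can produce both $B(x,r)$ and $C(x,r)$. Both are allowed, so $x\in\{u,v\}\cap\{u,w\}=\{u\}$. Since $u$ is losing, $v$ or $w$ is losing, and one of the two results is in $Z$.

*FSYNC.* All allowed configurations are balanced, so those in $O_x$ and $C_r$ are symmetric.

- In $B_r$ the center robots stay together, and in $C_r$ they make opposite moves. So if the center state changes, it becomes $O$. Then $q$ has offsets 0 after the step, and had offsets at most 2 before it. Hence $X$ stored $u$ or $v$ in the first case, and $u$ or $w$ in the second. By Lemma 4(3) it still does, and the result is in $Z$.
- In $O_x$, suppose that the center robots are active. The scheduler can produce center $B$ or center $C$, with the same positions for all other robots. The offsets of $q$ are then at most 1, so $X$ stores a vertex, which is still $x$. The block $Y$ stores the same rule $r$ in both results. As above, $x=u$ and one of the two results is in $Z$. ∎

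Propositions 1–4 prove Theorem 1.

## 5 Applications

For sets of integers, the classes L, NL, P and NP in unary are, in binary, deterministic linear space, nondeterministic linear space, E and NE. The second of these is the class of context-sensitive languages [14]. In the next corollary, sets are taken up to finitely many elements, and each family ranges over all tasks.

**Corollary 1.**

1. *The sets $\mathrm{Spec}_{\mathrm{as}}(T)$ are exactly the first-order spectra.*
2. *They form the same family as the sets $\mathrm{Spec}_{\mathrm{ss}}(T)$ if and only if $\mathrm E=\mathrm{NE}$.*
3. *The families for $\mathrm{fs}$, $\mathrm{ss}$ and $\mathrm{us}$ are closed under complement. The family for $\mathrm{as}$ is closed under complement if and only if Asser's problem has a positive answer.*
4. *There is a fixed exclusive task, solvable in SSYNC on all large rings, for which deciding solvability in ASYNC, given $n$ in binary, is NEXP-complete.*

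*Proof.* Items 1 and 2 follow from Theorem 1 and [10]. Item 3 also uses the closure of NL under complement [9, 19]. For item 4, NE contains NEXP-complete sets, by padding. ∎

So far we have allowed one protocol for each ring size, whereas [17] describes a protocol for all sizes by one QFP formula. Our last result shows that this restriction loses solutions.

**Theorem 2.** *For every $S\in\mathrm L$ there are a rigid task $T$ and a definable family of views $\mathbf V_n$ such that the following holds for all large $n$. The task is solvable on size $n$ by a uniquely-sequentializable protocol, and every protocol $\phi$ that solves it on size $n$ in SSYNC or ASYNC satisfies*
$$\mathbf V_n\in\phi\iff n\in S .$$

*Proof.* Take the two trees from the proof of Proposition 2, with target $v_0$. This time, join them by the single wire with tuple $(\mathit{acc},\mathit{rej},\mathit{acc},\mathit{rej})$. The network is connected, so the task is solvable by Lemma 3.

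Let $c_n$ be the configuration inside this wire. Let $\mathbf V_n$ be the view of $g$ in $c_n$, in the direction of increasing offset.

By Lemma 5, some path of $G_\phi$ leads from the tree that does not contain $v_0$ to a goal. It must leave $c_n$ towards the tree that contains $v_0$. If $n\in S$, it leaves through port 3, so $\mathbf V_n\in\phi$. If $n\notin S$, it leaves through port 4, so $h$ is active and increases its offset. Then $g$ cannot do the same, because the control state $\{p,g,h\}$ is not allowed. ∎

**Corollary 2.** *There is a rigid task, solvable in ASYNC on every large ring, such that no single QFP protocol solves it on all large rings in SSYNC or ASYNC. There is also such a task for which, given any family $(\phi_n)$ of solutions in one of these modes, deciding whether a view written in binary belongs to $\bigcup_n\phi_n$ is PSPACE-hard.*

*Proof.* For a QFP formula $\phi$, the set $\{n\mid \mathbf V_n\models\phi\}$ is Presburger-definable, hence ultimately periodic. Take for $S$ the set of primes, which is in L in unary and is not ultimately periodic.

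For the second statement, take for $S$ the binary codes of true quantified Boolean formulae. This set is PSPACE-complete and decidable in linear space, so it is in L in unary. Moreover, $\mathbf V_n$ is computable in time polynomial in $|n|$. ∎

## 6 Conclusion

We have characterized the ring sizes on which a Presburger task can be solved. Each level of the characterization comes from one feature of the model. Without symmetry or towers, semi-synchronous moves can be undone, which gives L. A symmetric configuration can be entered by a move that cannot be undone, which gives NL. A disoriented tower hands a choice to the scheduler, which gives P. A move that may be pending forces the protocol to choose, once and for all, between two uses of one configuration, which gives NP.

Our tasks use elaborate sets of bad configurations, so the results do not apply to tasks in which only collisions are forbidden. We have not determined which sets arise for a given small number of robots. We also leave open the case of exclusive tasks in SSYNC: by Section 4.3 and Proposition 1, the corresponding family lies between NL and P.
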